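# Sharp sample size bounds, over all kernels, for the multiple maximum variance discrepancy test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balogoun and Nkiet test the equality of $k$ distributions on a Hilbert space with the multiple maximum variance discrepancy (MMVD), using a Gaussian kernel. We determine how much a change of kernel can gain. The space is infinite-dimensional, the samples have equal sizes, and the test is calibrated by permutation. The curves have at most $d$ equally weighted principal components with scores $\pm1$, and the populations differ by a small fixed amount in their moments of order $r$. The kernel is arbitrary and may depend on $d$ and on the sample size, but not on the data. With the best such kernel, the required sample size has exact order $d$ if $r=1$, and $d^{r-1}/(\log d)^{r-2}$ if $r\geqslant2$. On this class the original kernel is therefore rate-optimal for $r\leqslant 2$, and within a power of $\log d$ of the best kernel otherwise. Another test succeeds as soon as the sample size is much larger than $d^{r/2}\log d$.

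## 1. Introduction

Whether several samples of curves come from one distribution is a basic question of functional data analysis, and kernel embeddings answer it without a parametric model. The maximum mean discrepancy (MMD) of [7] compares two mean embeddings, and the generalized maximum mean discrepancy (GMMD) of [2] compares several. Makigusa [9] compared covariance embeddings instead (see also [3]). Balogoun and Nkiet [1] extended that statistic to $k$ populations under the name MMVD, and derived its null limit for every bounded kernel. In simulations with the kernel $\exp(-\|x-y\|^2/2)$, equal sample sizes and permutation $p$-values, they found its power comparable to that of the GMMD.

Function spaces carry many other kernels, including strongly anisotropic ones [14], so one may hope to improve the test by a better choice. The closest earlier work concerns the MMD with isotropic kernels in high dimension. Differences of means are treated in [11]. Yan and Zhang [15] and Gao and Shao [6] show that differences in higher moments require higher powers of the dimension. These analyses expand a smooth function of $\|x-y\|$, so they leave open whether another kernel avoids the loss. They also do not cover covariance embeddings.

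In this paper we consider the problem

$$\mathscr H_0:\ \mathbb P_1=\cdots=\mathbb P_k\quad\text{against}\quad \mathscr H_1:\ (\mathbb P_1,\dots,\mathbb P_k)\in\mathscr C_r(d,\varepsilon).$$

The class $\mathscr C_r(d,\varepsilon)$ consists of laws on cubes of dimension at most $d$ that first differ in their moments of order $r$. The amplitude $\varepsilon$ is small but does not tend to zero. For equal sample sizes, we find the exact order of the sample size needed by the permutation test with the best nonrandom kernel. For the MMVD it is $d$ when $r=1$ and $d(d/\log d)^{r-2}$ when $r\geqslant2$. For the GMMD it is $\sqrt d\,(d/\log d)^{r-1}$. The lower bounds assume neither continuity, invariance nor boundedness of the kernel.

Section 2 defines the alternatives. Section 3 states the lower bound and shows that Gaussian kernels attain it. Section 4 states the main tool, a Ramsey-type reduction of arbitrary kernels to radial ones. The proofs are collected in Section 5.

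## 2. The alternatives of order $r$

This section sets out the assumptions and the class of alternatives. The integers $k\geqslant 2$ and $r\geqslant1$ and the level $\alpha\in\,]0,1[$ are fixed. We assume:

$(\mathscr A_1)$: $\mathcal X$ is an infinite-dimensional separable real Hilbert space, for instance $L^2([0,1])$.

$(\mathscr A_2)$: the $k$ samples are independent, and each consists of $m$ i.i.d. observations. We put $n=km$.

A *kernel* is any symmetric positive semidefinite function $K:\mathcal X^2\to\mathbb R$. All laws below have finite support, so no measurability is needed.

A *$p$-cube* is a map

$$x(\xi)=x_0+\frac1{\sqrt p}\sum_{i=1}^p\xi_iu_i,\qquad \xi\in\{-1,1\}^p,$$

where $u_1,\dots,u_p$ are orthonormal in $\mathcal X$ and $\|x_0\|\leqslant2$. We write $\xi_J=\prod_{i\in J}\xi_i$. Norms and inner products of functions of $\xi$, or of $(\xi,\xi')$, refer to the uniform law, and are those of $L^2$ unless an index says otherwise.

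**Definition 1.** For $d>r$ and $0<\varepsilon\leqslant1$, the class $\mathscr C_r(d,\varepsilon)$ consists of all $(\mathbb P_1,\dots,\mathbb P_k)$ obtained as follows. Take a $p$-cube with $r<p\leqslant d$, and functions $h_1,\dots,h_k\in\operatorname{span}\{\xi_J:|J|=r\}$ such that

$$|h_j|\leqslant1,\qquad \sum_{j=1}^k h_j=0,\qquad\sum_{j=1}^k\|h_j\|^2\geqslant\varepsilon^2 .$$

Then $\mathbb P_j$ is the law of $x(\xi)$ when $\xi$ has density $1+h_j$ with respect to the uniform law.

The pooled population has total variance $1$, spread equally over $p$ principal components with independent scores. The $k$ populations share all moments of order less than $r$. Thus $r=1$ means different mean curves, and $r=2$ means equal mean curves but different covariance operators. The cube and its dimension are unknown.

## 3. Testing with the best kernel

In this section we recall the two statistics, state the lower bound, and show that it is attained.

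### 3.1 Test statistics

Let $\widehat\mu_j$ and $\widehat V_j$ be the empirical mean and covariance operator (with divisor $m$) of the elements $K(X,\cdot)$ in the $j$-th sample. Under $(\mathscr A_2)$, the plug-in GMMD statistic and the MMVD statistic of [1] are

$$\widehat T^{(1)}=\frac1k\sum_{j,\ell=1}^k\|\widehat\mu_j-\widehat\mu_\ell\|^2,\qquad \widehat T^{(2)}=\frac1k\sum_{j,\ell=1}^k\|\widehat V_j-\widehat V_\ell\|^2_{HS}.$$

Both can be computed for any partition $\mathcal I=(I_1,\dots,I_k)$ of the $n$ observations into groups of size $m$. Let $\mathcal I_0$ be the true partition, and let $\mathcal I^*$ be a uniform random partition independent of everything else. The permutation test rejects when

$$\mathbb P\big(\widehat T^{(s)}(\mathcal I^*)\geqslant \widehat T^{(s)}(\mathcal I_0)\ \big|\ \text{data}\big)\leqslant\alpha .$$

We denote by $\Pi_s(K;n,d)$ the infimum of its power over $\mathscr C_r(d,\varepsilon)$.

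### 3.2 The lower bound

Put

$$v_1(d)=\sqrt d\Big(\frac d{\log d}\Big)^{r-1},\qquad v_2(d)=\begin{cases}d&\text{if }r=1,\\ d\,(d/\log d)^{r-2}&\text{if }r\geqslant2.\end{cases}$$

**Theorem 1.** *Assume $(\mathscr A_1)$ and $(\mathscr A_2)$, and let $s\in\{1,2\}$ and $\beta>\alpha$. There is $\varepsilon_0>0$, depending only on $k,r,\alpha,\beta$, with the following property. For every fixed $\varepsilon\leqslant\varepsilon_0$, if $d\to\infty$ and $n/v_s(d)\to0$, then*

$$\limsup\ \sup_K\ \Pi_s(K;n,d)\leqslant\beta,$$

*where the supremum is over all kernels on $\mathcal X$.*

**Remark 1.** The supremum is inside the limit, so the kernel may be tuned to $n$, $d$, $r$ and $\varepsilon$. Kernels selected from the data are not covered. The bound also holds for every class of alternatives containing $\mathscr C_r(d,\varepsilon)$.

### 3.3 Attainment by Gaussian kernels

Let $K_\gamma(x,y)=\exp(-\gamma\|x-y\|^2/2)$, so that $K_1$ is the kernel used in [1]. We write $a\gg b$ for $a/b\to\infty$.

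**Theorem 2.** *Assume $(\mathscr A_1)$ and $(\mathscr A_2)$, fix $\varepsilon\in\,]0,1]$, and let $d\to\infty$. In (i) and (ii), let $1\leqslant\gamma\leqslant\frac1{10}\log d$.*

*(i) If $r\geqslant2$ and $n\gg d(d/\gamma)^{r-2}$, then $\Pi_2(K_\gamma;n,d)\to1$. If $r=1$ and $n\gg d$, then $\Pi_2(K_1;n,d)\to1$.*

*(ii) If $n\gg\sqrt d\,(d/\gamma)^{r-1}$, then $\Pi_1(K_\gamma;n,d)\to1$.*

*(iii) Let $b=\lceil\log_2d\rceil$. Reject when one of the GMMD permutation tests with $\gamma=1,2,4,\dots,2^b$ rejects at level $\alpha/(b+1)$. This test has level $\alpha$. If $n\gg d^{r/2}\log d$, its power tends to $1$ uniformly over $\mathscr C_r(d,\varepsilon)$.*

The rates of Theorem 1 are therefore exact: take $\gamma=1$ when $(s,r)=(2,1)$, and $\gamma=\frac1{10}\log d$ otherwise.

| | MMVD, best kernel (exact) | MMVD with $K_1$ (sufficient) | GMMD, best kernel (exact) | Test (iii) (sufficient) |
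|---|---|---|---|---|
| $r=1$ | $d$ | $d$ | $\sqrt d$ | $\sqrt d\log d$ |
| $r=2$ | $d$ | $d$ | $d^{3/2}/\log d$ | $d\log d$ |
| $r\geqslant3$ | $d^{r-1}/(\log d)^{r-2}$ | $d^{r-1}$ | $d^{r-1/2}/(\log d)^{r-1}$ | $d^{r/2}\log d$ |

*Table 1. Orders of the sample size on $\mathscr C_r(d,\varepsilon)$, for small fixed $\varepsilon$.*

**Remark 2.** For $r\geqslant2$, the test of [1] beats the GMMD test with any kernel. For $r=1$, no kernel brings it to the rate of the GMMD test. For $r\geqslant3$, combining $O(\log d)$ tests, in the spirit of [13], beats both statistics by a power of $d$ whatever single kernel they use. This includes any weighted sum of the same Gaussian kernels.

**Remark 3.** For $\gamma=1$, the exponent $r-1/2$ in (ii) is the one suggested by the expansions of [15], and we do not claim it as new. Parts (ii) and (iii) serve to assess the lower bound.

## 4. Reduction to radial kernels

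This section states the structural result behind Theorem 1. Put $\varrho(x,y)=\|K(x,\cdot)-K(y,\cdot)\|^2$. Each $p$-cube has a matrix $\big(\varrho(x(\xi),x(\xi'))\big)_{\xi,\xi'}$. Let $\mathscr D_p(K)$ be the closure of the set of positive multiples of these matrices. We denote the Hamming distance by $\partial$, and we set $1^\infty=1$ and $t^\infty=0$ for $0\leqslant t<1$.

**Theorem 3.** *Assume $(\mathscr A_1)$ and let $p_0\geqslant2$. Every kernel $K$ satisfies at least one of the following.*

*(a) The matrix of some $p_0$-cube vanishes, or $\mathscr D_{p_0}(K)$ contains the matrix $|\mathbf 1_F(\xi)-\mathbf 1_F(\xi')|$ for a nonempty proper subset $F$ of $\{-1,1\}^{p_0}$.*

*(b) There is a random variable $Z$ with values in $\{1,2,\dots,\infty\}$ such that $1-\kappa_p\in\mathscr D_p(K)$ for every $p$, where*

$$\kappa_p(\xi,\xi')=\mathbb E\Big(1-\frac{\partial(\xi,\xi')}{2p}\Big)^{Z}.$$

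**Remark 4.** The same $Z$ serves in all dimensions, and this is the source of the lower bound. When large values of $Z$ dominate, the test sees only the closest pairs of observations in a dimension of order $\log n$. Otherwise it gives too little weight to order $r$ in dimension $d$.

## 5. Proofs

Below, $C$ and $c$ denote positive constants depending only on $k$ and $r$.

### 5.1 Proof of Theorem 3

We suppose that (a) fails and prove (b). The first step uses the Ramsey extraction of Brunel and Sucheston [4]. The second uses the exchange of limits that underlies stability in the sense of Krivine and Maurey [8].

**First step:** we construct a bounded limit distance on an infinite grid.

Let $(e_l)$ be an orthonormal sequence in $\mathcal X$, and let $N$ be a large factorial. Given finitely many points $a\in\mathbb N^N$, a *placement* is a map $\iota$ into $\mathbb N$, defined on the pairs $(i,a_i)$ that occur and strictly increasing for the lexicographic order. It sends $a$ to $2N^{-1/2}\sum_ie_{\iota(i,a_i)}$, a point of norm $2$. We evaluate $\varrho$ on the placed points.

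A *box* is a product of $N$ two-element sets, called its sides. Take a vertex of a box and disjoint blocks $B_1,\dots,B_p\subset\{1,\dots,N\}$ of size $N/(2p)$. Switching the coordinates in any union of blocks gives $2^p$ vertices. Every placement sends them to a $p$-cube, since the edges are orthogonal with squared length $4/p$. As (a) fails, the maximum $\varrho(Q)$ of $\varrho$ on a placed box $Q$ is positive.

By Ramsey's theorem and a diagonal argument, there is an infinite set $\mathbb L\subset\mathbb N$ with the following property. All ratios $\varrho(a,b)/\varrho(Q)$ and $\varrho(Q')/\varrho(Q)$ converge in $[0,\infty]$ when the placement takes its values in $\mathbb L$ and its least value tends to infinity. The limits depend only on the relative order of the entries in each coordinate. Put $Q_0=\{1,2\}^N$ and

$$D(a,b)=\lim\varrho(a,b)/\varrho(Q_0).$$

On $Q_0$, the function $\sqrt D$ is a pseudometric of diameter $1$.

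Let $\tau_i=\lim\varrho(Q')/\varrho(Q)$, where $Q$ and $Q'$ differ only in their $i$-th sides, which are $\{t_1,t_2\}$ and $\{t_2,t_3\}$ with $t_1<t_2<t_3$. Suppose $0<\tau_i<\infty$. Comparing the chains $\{1,2\},\{2,3\},\{3,4\},\{4,5\}$ and $\{1,2\},\{2,4\},\{4,5\}$ gives $\tau_i^3=\tau_i^2$, so $\tau_i=1$. Any two sides are joined by such chains to a common third side. Hence any change of the $i$-th side multiplies $\varrho(Q)$ by $1+o(1)$.

Let $R=\{i:\tau_i\in\{0,\infty\}\}$. If $\tau_i=0$, then $D$ vanishes on the facet $\{a_i=2\}$ of $Q_0$. If $\tau_i=\infty$, it vanishes on the facet $\{a_i=1\}$. Any two of these facets meet, so $D$ vanishes on their union. The complement of this union is a face $F_0$ of $Q_0$.

If $R\ne\emptyset$, some $a^*\in F_0$ is at positive distance from the union. Two situations would then give (a):

- If $|R|\geqslant p_0$, take the cube through $a^*$ with $p_0$ blocks that each meet $R$.
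- If $D$ vanishes on $F_0$, take any $p_0$-cube through $a^*$ whose first block meets $R$.

So $|R|<p_0$ and $D$ is not identically zero on $F_0$. Both conclusions also hold when $R=\emptyset$.

Freeze the coordinates in $R$ at their values on $F_0$, and let $I$ be the set of the other coordinates. In the definition of $D$, the box $Q_0$ may be replaced by any box with sides $\{1,2\}$ on $R$. Choosing a box that contains $a$ and $b$ shows that $D\leqslant1$ on $\mathbb N^I$. Choosing one whose sides in $I$ lie beyond all entries shows that $D(a,b)$ depends only on the signs of $a_i-b_i$, $i\in I$.

**Second step:** we identify $D$ on $\mathbb N^I$.

As a limit of squared Hilbert distances, $D$ is conditionally negative definite. So $D(a,b)=\|\psi(a)-\psi(b)\|^2$ for a bounded map $\psi$ into a Hilbert space [12].

Fix $a$, $b$ and $i$. Let $y_t$ and $y'_t$ be the images of $a$ and $b$ with their $i$-th entries replaced by $t$. Along a subsequence, both sequences converge weakly and their norms converge. The two iterated limits of $\|y_t-y'_{t'}\|^2$ are then equal, so its values for $t<t'$ and for $t>t'$ agree. Thus $D(a,b)$ depends only on $\{i:a_i\neq b_i\}$. Möbius inversion gives real numbers $\omega_S$ such that

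$$D(a,b)=\sum_{\emptyset\ne S\subset I}\omega_S\,\mathbf 1\{a|_S\neq b|_S\}.$$

For $S\neq\emptyset$, let $\mu$ be the product of $\delta_1-\delta_2$ on the coordinates in $S$ and of the uniform law on $\{1,\dots,q\}$ on the others. It has total mass zero, so

$$0\leqslant-\iint D\,d\mu\,d\mu=2^{|S|}\sum_{S'\supset S}\omega_{S'}\,q^{-|S'\setminus S|}.$$

Letting $q\to\infty$ gives $\omega_S\geqslant0$. After normalization, $(\omega_S)$ is the law of a nonempty random set $\mathbf S\subset I$. For all disjoint blocks $B_1,\dots,B_p\subset I$ of size $N/(2p)$, we obtain

$$\Big(\mathbb P\big(\mathbf S\text{ meets }\textstyle\bigcup_{i:\,\xi_i\ne\xi_i'}B_i\big)\Big)_{\xi,\xi'}\in\mathscr D_p(K).\tag{1}$$

**Third step:** we freeze the influential coordinates and let $N\to\infty$.

Put $L=\lfloor N^{1/4}\rfloor$. Starting from $R'=\emptyset$, add an index $i\notin R'$ to $R'$ whenever

$$\mathbb P(i\in\mathbf S,\ |\mathbf S\setminus R'|\leqslant L)>L^{-2}.$$

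Each addition lowers $\mathbb E\min(|\mathbf S\setminus R'|,L)$ by more than $L^{-2}$. So the process stops with $|R'|\leqslant L^3=o(N)$. Let $\mathbf S'=\mathbf S\setminus R'$, and let $\mathbf S''$ be an independent copy. Then

$$\mathbb P\big(\mathbf S'\cap\mathbf S''\neq\emptyset,\ |\mathbf S'|\leqslant L,\ |\mathbf S''|\leqslant L\big)\leqslant L\cdot L^{-2}.\tag{2}$$

Along a subsequence of factorials, $|\mathbf S'|$ converges in law to some $Z$ with values in $\{0,1,\dots,\infty\}$. If $Z=0$ almost surely, choose $B_1\supset R'$ in (1) with $p=p_0$. The matrix tends to $\mathbf 1\{\xi_1\neq\xi_1'\}$, which gives (a). Hence $\mathbb P(Z\geqslant1)>0$.

Now fix $p$ and choose the blocks uniformly at random in $I\setminus R'$. Let $B$ be the union of $l\geqslant1$ prescribed blocks, and put $u=l/(2p)$. A given set of size $z$ misses $B$ with probability $(1-u)^z+o(1)$. This holds uniformly in $z$, because both sides decrease in $z$ and $(1-u)^z\to0$.

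The first two moments of $\mathbb P(\mathbf S'\cap B=\emptyset\mid B)$ are therefore $\mathbb E(1-u)^{|\mathbf S'|}+o(1)$ and $\mathbb E(1-u)^{|\mathbf S'\cup\mathbf S''|}+o(1)$. By (2), its variance is at most $L^{-1}+(1-u)^L+o(1)$. So it tends in probability to $\mathbb E(1-u)^Z$.

There are finitely many unions of blocks. Hence, for suitable blocks, the matrix (1) tends to $1-\mathbb E(1-\partial/(2p))^Z$. Conditioning on $Z\geqslant1$ only rescales this matrix, and (b) follows. ∎

### 5.2 Preliminary lemmas

Let $\xi^1,\dots,\xi^n$ be the scores of the observations. We write $1+h^a$ for the density of $\xi^a$, so that $\sum_ah^a=0$. Both statistics are unchanged when the Gram matrix is replaced by $-\varrho/2$. They are thus homogeneous polynomials in the values of $\varrho$, and can be computed from any $D\in\mathscr D_p(K)$.

**Lemma 1.** *Let $p,h_1,\dots,h_k$ be as in Definition 1, and let $T$ be the statistic $\widehat T^{(s)}$ computed from some $D\in\mathscr D_p(K)$. Let $\Psi$ be a $k$-sample statistic computed from $n$ i.i.d. variables defined on the same probability space. Put*

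$$\zeta=\mathbb P\big(\Psi(\mathcal I^*)\geqslant\Psi(\mathcal I_0),\ T(\mathcal I^*)\leqslant T(\mathcal I_0)\big).$$

*Then $\Pi_s(K;n,d)\leqslant\alpha+2\sqrt\zeta$.*

*Proof.* There are finitely many samples of scores and finitely many partitions. So there is a cube on which $K$ preserves every strict inequality $T(\mathcal I)>T(\mathcal I_0)$. On that cube, the $p$-value is at least $q=\mathbb P(T(\mathcal I^*)>T(\mathcal I_0)\mid\text{data})$.

By Markov's inequality, the permutation $p$-value $q_\Psi$ of $\Psi$ exceeds $q+\sqrt\zeta$ with probability at most $\sqrt\zeta$. By exchangeability, $\mathbb P(q_\Psi\leqslant\alpha+\sqrt\zeta)\leqslant\alpha+\sqrt\zeta$. ∎

Given a partition, write $a\sim b$ when $a$ and $b$ belong to the same group. Put $c_{ab}=\mathbf 1\{a\sim b\}-1/k$ and $U(H)=\sum_{a\neq b}c_{ab}H_{ab}$.

**Lemma 2.** *Suppose that the Gram matrix, after subtraction of any constant, has all diagonal entries equal to $W$ and off-diagonal entries $G_{ab}$. Up to a term that does not depend on the partition, $m^2\widehat T^{(s)}/2$ equals*

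$$\mathcal S=U(H)+\mathcal R .$$

*For $s=1$, we have $H=G$ and $\mathcal R=0$. For $s=2$,*

$$H_{ab}=\Big(1-\frac2m\Big)G_{ab}^2-\theta G_{ab},\qquad\theta=\frac{2(k-1)W}n,$$

$$\mathcal R=-\frac2m\sum_{\substack{a,b,b'\text{ distinct}\\ b\sim b'}}c_{ab}G_{ab}G_{ab'}+\frac1{m^2}\sum_{j,\ell}\Big(\delta_{j\ell}-\frac1k\Big)A_{j\ell}^2,$$

*where $A_{j\ell}$ is the sum of the $G_{ab}$ over $a\in I_j$ and $b\in I_\ell$ with $a\neq b$.*

*Proof.* The case $s=1$ is immediate. For $s=2$, let $\mathbf Q=\mathbf I_m-\mathbf 1\mathbf 1^T/m$. Write the blocks of the Gram matrix as $W\delta_{j\ell}\mathbf I_m+E^{j\ell}$. Then

$$\frac{m^2}2\widehat T^{(2)}=\sum_{j,\ell}\Big(\delta_{j\ell}-\frac1k\Big)\big\|W\delta_{j\ell}\mathbf Q+\mathbf QE^{j\ell}\mathbf Q\big\|_F^2 .$$

Since $\operatorname{tr}(\mathbf QE^{jj})=-A_{jj}/m$, the terms containing $W$ give $-\theta U(G)$ plus a term independent of the partition. The other terms follow from

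$$\|\mathbf QE\mathbf Q\|_F^2=\|E\|_F^2-\frac{\|E\mathbf 1\|^2+\|E^T\mathbf 1\|^2}m+\frac{(\mathbf 1^TE\mathbf 1)^2}{m^2}.\qquad∎$$

Suppose now that $G_{ab}=G(\xi^a,\xi^b)$, where

$$G(\xi,\xi')=\sum_{J\neq\emptyset}w_{|J|}\,\xi_J\xi'_J,\qquad w_1\geqslant w_2\geqslant\dots\geqslant0.\tag{3}$$

Since $U(1)$ does not depend on the partition, we may remove the constant term of $H$. Then $H=\sum_{J\neq\emptyset}\nu_{|J|}\xi_J\xi'_J$. For $s=1$ we have $\nu_i=w_i$. For $s=2$,

$$\nu_i=\Big(1-\frac2m\Big)\lambda_i-\theta w_i,\qquad\lambda_{|J|}=\sum_{\substack{J_1\triangle J_2=J\\ J_1,J_2\neq\emptyset}}w_{|J_1|}w_{|J_2|}.\tag{4}$$

For a partition, put $\bar h_j=m^{-1}\sum_{a\in I_j}h^a$ and $\Delta=\sum_j\|\bar h_j\|^2$. Then $\varepsilon^2\leqslant\Delta(\mathcal I_0)\leqslant k$. The variance formula for sampling without replacement gives

$$\mathbb E\,\Delta(\mathcal I^*)\leqslant k/m.\tag{5}$$

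When all $|h^a|\leqslant\varepsilon$, we couple each $\xi^a$ maximally with a uniform $\tilde\xi^a$, independently over $a$. Restricted to the event $\xi^a\neq\tilde\xi^a$, the laws of both variables have densities at most $\varepsilon$. We write $\widetilde U(H)$ for $U(H)$ computed from the uniform sample $(\tilde\xi^a)$.

**Lemma 3.** *Assume (3) and fix a partition.*

*(i) We have*

$$\mathbb E|U(H)-m^2\nu_r\Delta|\leqslant C\big(n\|H\|+n^{3/2}|\nu_r|\sqrt\Delta\big).$$

*(ii) If all $|h^a|\leqslant\varepsilon$, then*

$$\mathbb E|U(H)-\widetilde U(H)-m^2\nu_r\Delta|\leqslant C\big(\sqrt\varepsilon\,n\|H\|+n|\nu_r|+n^{3/2}|\nu_r|\sqrt\Delta\big).$$

*(iii) For $s=2$ there is a nonrandom $\Gamma\in[-2\Delta,3\Delta]$, with $\Gamma\geqslant0$ if $r=1$, such that*

$$\mathbb E|\mathcal R-m^2w_r^2\Gamma|\leqslant C\big(\sqrt n\,\|G\|^2+nw_1\|G\|+n^{3/2}w_1w_r\big).$$

*Proof.* We bound variances by the Hoeffding decomposition, using that all densities are at most $2$.

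For (i), we have $\mathbb EH(\cdot,\xi^b)=\nu_rh^b$. For $a\in I_j$,

$$\sum_{b\neq a}c_{ab}h^b=m\bar h_j-(1-1/k)h^a.$$

So $U(H)$ has mean $\nu_r(m^2\Delta+O(n))$. Its first-order part has variance at most $C\nu_r^2(n^3\Delta+n)$, and its second-order part has variance at most $Cn^2\|H\|^2$. As $|\nu_r|\leqslant\|H\|$, this proves (i).

For (ii), subtracting $\widetilde U(H)$ changes neither the mean nor the first-order part. Each difference $H(\xi^a,\xi^b)-H(\tilde\xi^a,\tilde\xi^b)$ has second moment at most $C\varepsilon\|H\|^2$.

For (iii), the integral operator with kernel $G$ has norm $w_1$ and maps $1+h^b$ to $w_rh^b$. Up to a constant, the conditional expectations of $G_{ab}G_{ab'}$ therefore satisfy these $L^2$ bounds:

- $\|G\|^2$, given all three variables;
- $w_1\|G\|$, given any two of them;
- $w_1w_r$, given any one of them.

Hence the triple sum in $\mathcal R$ has variance at most $C(n^3\|G\|^4+n^4w_1^2\|G\|^2+n^5w_1^2w_r^2)$. Its mean is $m^3w_r^2\sum_j\langle\bar h_j,\bar h_j^2\rangle+O(n^2w_r^2)$, because $\sum_ac_{ab}(1+h^a)=m\bar h_j$ for $b\in I_j$.

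In the same way, $A_{j\ell}-m^2w_r\langle\bar h_j,\bar h_\ell\rangle$ has $L^2$ norm at most $C(n\|G\|+n^{3/2}w_r)$. This gives the bound in (iii) with

$$\Gamma=\sum_{j,\ell}\Big(\delta_{j\ell}-\frac1k\Big)\langle\bar h_j,\bar h_\ell\rangle^2-2\sum_j\langle\bar h_j,\bar h_j^2\rangle .$$

The first sum is the sum of squared deviations of the $\bar h_j\otimes\bar h_j$ from their average, so it lies in $[0,\Delta]$. The second sum is at most $\Delta$ in absolute value, and it vanishes by parity when $r=1$. ∎

We also use two published results.

*Bonami's inequality* (see [10, Chapter 9]). For $q\geqslant2$,

$$\Big\|\sum_Ja_J\xi_J\Big\|_q^2\leqslant\sum_J(q-1)^{|J|}a_J^2.$$

*De Jong's theorem* [5]. Let $\Sigma=\sum_{a<b}\Sigma_{ab}$ be a sequence of sums built on independent variables. Suppose that $\Sigma_{ab}$ depends only on the $a$-th and $b$-th variables and has zero conditional mean given either. If $\max_a\sum_b\operatorname{Var}\Sigma_{ab}=o(\operatorname{Var}\Sigma)$ and $\mathbb E\Sigma^4/(\operatorname{Var}\Sigma)^2\to3$, then $\Sigma/\sqrt{\operatorname{Var}\Sigma}$ is asymptotically standard normal.

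### 5.3 Proof of Theorem 1

Take any sequence $(d,n,K)$ with $d\to\infty$ and $n=o(v_s(d))$. In particular, $n\leqslant d^r$. We may pass to subsequences freely.

Suppose first that $n$ is bounded. On a fixed $d$-cube, take $h_1=-h_2=\varepsilon\xi_J$ and the other $h_j$ zero, with $J$ uniform among the sets of size $r$. The chi-square divergence of this mixture from the uniform sample is at most $2^n/\binom dr\to0$. So $\Pi_s\leqslant\alpha+o(1)$.

From now on $n\to\infty$. We apply Theorem 3 with $p_0=r+1$ to each kernel.

**First step:** case (a).

If the matrix of a $p_0$-cube vanishes, the test never rejects on that cube. Otherwise take $D=|\mathbf 1_F(\xi)-\mathbf 1_F(\xi')|$. The span of the $\xi_J$ with $|J|=r$ has dimension $r+1\geqslant2$. It thus contains some $h$ with $\|h\|=\varepsilon$ and $\langle h,\mathbf 1_F\rangle=0$. We have $|h|\leqslant\varepsilon\sqrt{r+1}\leqslant1$ when $\varepsilon_0$ is small.

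Take $h_1=-h_2=h$ and the other $h_j$ zero. The variables $\mathbf 1_F(\xi^a)$ are then i.i.d. Lemma 1 applies with $\Psi=T$, and $\zeta$ is the probability of a tie.

Let $f_j$ be the frequency of $F$ in the $j$-th group of $\mathcal I^*$. Up to a factor, $T$ is the empirical variance of the $f_j$ if $s=1$, and of the $f_j(1-f_j)$ if $s=2$. Condition on the data and on $f_3,\dots,f_k$. Then $T$ is a polynomial of degree at most $4$ in $f_1$.

This polynomial is constant only if $s=k=2$ and $f_1+f_2=1$, an event of probability $o(1)$. The variable $mf_1$ is conditionally hypergeometric, and its largest atom tends to $0$ in probability. Hence $\zeta\to0$.

**Second step:** case (b), for a steep kernel.

For the rest of the proof, take $h_1=-h_2=\varepsilon\xi_1\cdots\xi_r$ and the other $h_j$ zero. We use the Gram matrix $\kappa_p$ and the coupling of Section 5.2. For $0<u\leqslant1/2$, put $f(u)=\mathbb E(1-u)^Z$. Unless $Z=\infty$ almost surely, also put

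$$\bar z(u)=\mathbb E\big[Z(1-u)^Z;\,Z<\infty\big]/f(u).$$

This tilted mean is nonincreasing in $u$, and $-f'/f=\bar z(u)/(1-u)$.

Let $M$ be a large constant and $\delta=M^{-2}$. Let $A$ be a constant, large in terms of $M$. In this step we suppose that $Z=\infty$ almost surely or that $\bar z(1/8)\geqslant A\log n$. In the latter case,

$$f(u')\leqslant n^{-A(u'-u)}f(u)\qquad(0<u\leqslant u'\leqslant1/8).\tag{6}$$

Put $i_0=0$ in the former case and $i_0=\lceil\delta\log n\rceil$ in the latter. Call a pair of observations *close* if its Hamming distance equals $i_0$.

*Choice of the dimension.* In a uniform sample of dimension $p$, the expected number of pairs at distance $i$ is $\mu_p(i)=\binom n2\binom pi2^{-p}$. For $p\geqslant2i_0$, the ratio $\mu_{p+1}(i_0)/\mu_p(i_0)$ lies in $[1/2,1[$. Moreover, $\mu_p(i_0)$ tends to infinity at $p=\lceil\log n\rceil$, and to zero at $p=\lfloor5\log n\rfloor$ when $\delta$ is small. So two consecutive values of $p$ in $[\log n,5\log n]$ satisfy

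$$M\leqslant\mu_p(i_0)\leqslant4M.$$

Eventually both lie in $]r,d]$.

Let $g$ be the value of $\kappa_p$ at distance $i_0$. Apply Lemma 2 with $W=1$ and $G=\kappa_p$, and let $H_0$ be the value of $H$ on a close pair. We choose $p$, among the two values, so that

$$(1-2/m)g\notin\,]\theta/2,2\theta[\,.$$

This is automatic if $i_0=0$. Otherwise it is possible because, by (6), the two values of $g$ differ by a factor of at least $e^{A\delta/50}\geqslant4$. For $s=2$ it follows that $|H_0|\geqslant g(g+\theta)/4$. For both values of $s$, every pair at distance greater than $i_0$ then satisfies

$$|H_{ab}|\leqslant4|H_0|\,G_{ab}/g.\tag{7}$$

*The other pairs are negligible.* Let $\Sigma_>$ be the sum of the $G_{ab}$ over the pairs $a<b$ at distance greater than $i_0$. It vanishes if $i_0=0$. Otherwise, $\mu_p(i_0+l)\leqslant4M(5/\delta)^l$, and (6) gives

$$\mathbb E\Sigma_>\leqslant4g\Big(4M\sum_{l\geqslant1}\big(5e^{-A/10}/\delta\big)^l+n^{2-A/16}\Big)\leqslant g/M$$

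when $A$ is large. This fixes $A$.

Outside an event of probability at most $C(M^{-1}+M\varepsilon)+o(1)$, the following statements hold.

1. The uniform sample has $Y\in[M/2,M^2]$ close pairs. This follows from the inequalities of Chebyshev and Markov, since the indicators of the pairs are pairwise independent.
2. These pairs are disjoint, since the expected number of overlapping close pairs is $O(M^2/n)$.
3. The observed sample has the same close pairs. Indeed, the expected number of pairs that are close in either sample and contain an index with $\xi^a\neq\tilde\xi^a$ is at most $CM\varepsilon$.
4. No observed pair has distance less than $i_0$, since $\sum_{i<i_0}\mu_p(i)\leqslant CM\delta$.
5. We have $\Sigma_>\leqslant g/20$.

Let $Y_{\rm in}(\mathcal I)$ be the number of close pairs of the uniform sample that lie within a group. When statements 1–5 hold and $s=2$, we have $|\mathcal R|\leqslant Cn^{-1}(Yg+\Sigma_>)^2=o(|H_0|)$. With (7), we get for both values of $s$ and every partition

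$$\big|\mathcal S-2H_0(Y_{\rm in}-Y/k)\big|\leqslant|H_0|/2 .$$

So a strict increase of $\Psi=\operatorname{sign}(H_0)Y_{\rm in}$ forces a strict increase of $\mathcal S$. Given the data, $Y_{\rm in}(\mathcal I^*)$ is asymptotically binomial with parameters $Y$ and $1/k$. Its atoms are thus at most $CM^{-1/2}+o(1)$. Therefore

$$\zeta\leqslant C(M^{-1/2}+M\varepsilon)+o(1).\tag{8}$$

**Third step:** case (b), when $\bar z(1/8)<A\log n$.

We take $p=d$ and divide the Gram matrix by $f(1/8)$. Let $Z^*$ have probabilities proportional to $(7/8)^z\,\mathbb P(Z=z)$, so that $\mathbb EZ^*<A\log n$. With $t=d^{-1}\sum_i\xi_i\xi'_i$, the kernel equals $\mathbb E((6+2t)/7)^{Z^*}$ for $\xi\neq\xi'$.

*Truncation.* Let $L=A'\log d$, where the constant $A'\geqslant2Ar$ is chosen below. Write

$$\mathbb E\Big[\Big(\frac{6+2t}7\Big)^{Z^*};\,Z^*\leqslant L\Big]=\sum_Jw_{|J|}\xi_J\xi'_J=w_0+G(\xi,\xi').$$

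We have $(3+t)/4=\frac12+\frac1{2d}\sum_i\mathbf 1\{\xi_i=\xi_i'\}$. So this kernel is a symmetric nonnegative combination of the kernels

$$\mathbf 1\{\xi|_S=\xi'|_S\}=2^{-|S|}\sum_{J\subset S}\xi_J\xi'_J,\qquad|S|\leqslant L.$$

It follows that

$$0\leqslant w_{i+1}\leqslant\tau w_i,\qquad\tau=L/d.\tag{9}$$

Markov's inequality gives $\mathbb P(Z^*\leqslant2A\log n)\geqslant1/2$. The term linear in $t$ then yields

$$w_1\geqslant(6d)^{-1}(6/7)^{2A\log n},$$

which is at least a fixed negative power of $d$. We can therefore choose $A'$ so that $(13/14)^L\leqslant w_1^2/(dn)$. Also $w_0\leqslant e^{L^2/(18d)}\leqslant2$.

With probability at least $1-4n^2e^{-d/32}$, all observed pairs have $t\leqslant1/4$. On this event, the truncation changes each off-diagonal entry by at most $w_1^2/(dn)$. We keep the true diagonal and subtract $w_0$ from all entries. Lemma 2 then applies with

$$W\geqslant\sum_{J\neq\emptyset}w_{|J|}\geqslant\binom d2w_2.\tag{10}$$

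For every partition, the truncation changes $\mathcal S$ by at most $Cnw_1^2/d$ if $s=1$, and by at most $C(1+\theta)nw_1^2/d$ if $s=2$.

*The noise.* Since $d\tau^2\to0$, relations (4) and (9) and Bonami's inequality give

$$\|G\|_8^2\leqslant Cdw_1^2,\qquad\lambda_1\leqslant Cdw_1w_2\leqslant CLw_1^2,\qquad\lambda_2\geqslant2w_1^2,\tag{11}$$

$$\lambda_i\leqslant w_1^2\tau^{-2}(2\tau)^i(1+\tau^2)^d\leqslant Cw_1^2(2\tau)^{i-2}\qquad(i\geqslant2).\tag{12}$$

For $s=1$ we have $\|H\|\geqslant\sqrt d\,w_1$. For $s=2$, since $L=o(\sqrt d)$,

$$\|H\|\geqslant\tfrac14\big(d\nu_2-\sqrt d\,\nu_1\big)\geqslant c\big(dw_1^2+\theta\sqrt d\,w_1\big).$$

In both cases the truncation error is $o(n\|H\|)$, and

$$\|H\|_4\leqslant C\|H\|,\qquad\max_i|\nu_i|=o(\|H\|).\tag{13}$$

*The signal.* We claim that

$$n\max(\nu_r,0)=o(\|H\|).\tag{14}$$

There are three cases.

- For $s=1$, we have $nw_r\leqslant n\tau^{r-1}w_1=o(\sqrt d\,w_1)$.
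- For $s=2$ and $r\geqslant2$, (12) gives $n\lambda_r\leqslant Cn\tau^{r-2}w_1^2=o(dw_1^2)$.
- For $s=2$ and $r=1$, (10) gives $\theta w_1\geqslant d(d-1)w_1w_2/n$. Since $n=o(d)$, this is at least $\lambda_1$ by (11). So $\nu_1\leqslant0$.

For $s=2$ we also have $nw_r^2=o(dw_1^2)$ and $n^{3/2}w_1w_r\leqslant nw_1^2+n^2w_r^2$. Lemma 3(iii) then gives $\mathbb E|\mathcal R|=o(n\|H\|)$, uniformly over partitions.

*Comparison with the uniform sample.* Take $\Psi=\widetilde U(H)$, and apply Lemma 3(ii) with Markov's inequality. For $\mathcal I^*$ we use (5) and (13). For $\mathcal I_0$ we have $\Delta=2\varepsilon^2$, so the last two error terms are $o(m^2|\nu_r|\Delta)$. They are absorbed by the drift $m^2\nu_r\Delta$ when it is negative, and they are covered by (14) when it is positive.

With probability at least $1-C\varepsilon^{1/4}-o(1)$, we thus have

$$\mathcal S(\mathcal I_0)\leqslant\Psi(\mathcal I_0)+C\varepsilon^{1/4}n\|H\|,\qquad\mathcal S(\mathcal I^*)\geqslant\Psi(\mathcal I^*)-C\varepsilon^{1/4}n\|H\|.\tag{15}$$

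Given $\mathcal I^*$, the difference $\Sigma=\Psi(\mathcal I^*)-\Psi(\mathcal I_0)$ is a sum of the terms $H(\tilde\xi^a,\tilde\xi^b)$, $a\neq b$, with coefficients in $\{-1,0,1\}$. With probability tending to $1$, at least $cn^2$ coefficients are nonzero. Then $\operatorname{Var}\Sigma\geqslant cn^2\|H\|^2$, while each index contributes at most $Cn\|H\|^2$.

In the expansion of $\mathbb E\Sigma^4$, a product has mean zero unless every index occurs at least twice. The remaining configurations are pairs of disjoint double edges, configurations on at most three indices, and four-cycles. By (13),

$$\big|\mathbb E\Sigma^4-3(\operatorname{Var}\Sigma)^2\big|\leqslant C\Big(n^3\|H\|_4^4+n^4\sum_{J\neq\emptyset}\nu_{|J|}^4\Big)=o(n^4\|H\|^4).$$

So $\Sigma/\sqrt{\operatorname{Var}\Sigma}$ is asymptotically standard normal by de Jong's theorem. When (15) holds, the event defining $\zeta$ implies $0\leqslant\Sigma\leqslant C\varepsilon^{1/4}n\|H\|$. Hence

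$$\zeta\leqslant C\varepsilon^{1/4}+o(1).\tag{16}$$

Finally, choose $M$ and then $\varepsilon_0$ so that the bounds (8) and (16) are at most $(\beta-\alpha)^2/4+o(1)$. Lemma 1 completes the proof. ∎

### 5.4 Proof of Theorem 2

On any $p$-cube, with $t=\tanh(\gamma/p)$,

$$K_\gamma(x(\xi),x(\xi'))=\prod_{i=1}^p\frac{1+t\xi_i\xi_i'}{1+t}.$$

So (3) holds with $W\leqslant1$ and $w_i=\mu t^i$, where $\mu=(1+t)^{-p}\geqslant e^{-\gamma}$. Bonami's inequality gives

$$\|G\|_4^2\leqslant\mu^2\big((1+3t^2)^p-1\big)\leqslant3\mu^2pt^2e^{3pt^2}.\tag{17}$$

If $p\geqslant\gamma^2$, then $pt^2\leqslant1$ and $t\geqslant\gamma/(2p)$. If $p<\gamma^2$, then $pt^2\leqslant\gamma$ and $t\geqslant1/(2\gamma)$. All estimates below are uniform over $\mathscr C_r(d,\varepsilon)$.

**First step:** parts (ii) and (iii).

Suppose that $\|G\|=o(nw_r)$. By Lemma 3(i), $\mathcal S(\mathcal I_0)\geqslant m^2w_r\varepsilon^2/2$ with probability tending to $1$. By the same lemma and (5), $\mathbb E|\mathcal S(\mathcal I^*)|\leqslant Cn\|G\|$. Markov's inequality shows that the test at level $\alpha'$ fails to reject with probability at most

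$$o(1)+\frac{C\|G\|}{\alpha'\varepsilon^2nw_r}.$$

By (17), $\|G\|/w_r\leqslant C\sqrt p\,t^{1-r}e^{3pt^2/2}$. In (ii), this is at most $C\sqrt d(d/\gamma)^{r-1}$ when $p\geqslant\gamma^2$. Otherwise it is at most $C\gamma^rd^{3/20}=o(\sqrt d)$. This proves (ii).

In (iii), the level follows from the union bound. One of the values of $\gamma$ lies in $[\sqrt p,2\sqrt p]$. For that value, $pt^2\leqslant4$ and $t\geqslant c/\sqrt p$, so $\|G\|/w_r\leqslant Cp^{r/2}$. Taking $\alpha'=\alpha/(b+1)$ proves (iii).

**Second step:** part (i).

We first check that

$$\|G\|_4^2+w_r+n^{-2}=o(n\lambda_r),\qquad w_1w_r\leqslant C\lambda_r.\tag{18}$$

For $r=1$ and $\gamma=1$, we have $\lambda_1\geqslant2(p-1)w_1w_2\geqslant c/p^2$ and $\|G\|_4^2+w_1\leqslant C/p$. So (18) follows from $n\gg d$.

For $r\geqslant2$, we have $\lambda_r\geqslant w_1w_{r-1}=\mu^2t^r$. Hence

$$w_1w_r\leqslant\lambda_r,\qquad w_r/\lambda_r\leqslant d^{1/10},\qquad n^3\lambda_r\geqslant cn^3d^{-r-1/5}\to\infty.$$

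By (17), $\|G\|_4^2/\lambda_r\leqslant3pt^{2-r}e^{3pt^2}$. This is at most $Cd(d/\gamma)^{r-2}$ when $p\geqslant\gamma^2$, and at most $C\gamma^rd^{3/10}=o(d)$ otherwise. So (18) holds in this case too.

For $r\geqslant2$ we also have $\lambda_r\geqslant4w_r^2$. To see this, use in (4) the pairs $(\{1\},\{2,\dots,r\})$ and $(\{1,r+1\},\{2,\dots,r+1\})$, each in both orders. By Lemma 3(iii), it follows that $w_r^2\Gamma\geqslant-\lambda_r\Delta/2$ for every $r\geqslant1$.

By (18), we have $\nu_r=(1+o(1))\lambda_r$ and

$$\|H\|\leqslant\|G\|_4^2+\theta\|G\|\leqslant C(\|G\|_4^2+n^{-2})=o(n\lambda_r).$$

All error terms in Lemma 3(i) and (iii) are therefore $o(n^2\lambda_r)$. So $\mathcal S(\mathcal I_0)\geqslant m^2\lambda_r\varepsilon^2/4$ with probability tending to $1$. By (5), $\mathbb E|\mathcal S(\mathcal I^*)|=o(n^2\lambda_r)$. The permutation $p$-value thus tends to $0$ in probability. ∎

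## References

[1] A. S. K. Balogoun, G. M. Nkiet. Testing for homogeneity of several functional variables via multiple maximum variance discrepancy. arXiv preprint, April 2024.

[2] A. S. K. Balogoun, G. M. Nkiet, C. Ogouyandjou. Asymptotic normality of a generalized maximum mean discrepancy estimator. *Statist. Probab. Lett.* 169 (2021).

[3] P. Bonnier, H. Oberhauser, Z. Szabó. Kernelized cumulants: beyond kernel mean embeddings. *NeurIPS* (2023). arXiv:2301.12466.

[4] A. Brunel, L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory* 7 (1974).

[5] P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75 (1987).

[6] H. Gao, X. Shao. Two sample testing in high dimension via maximum mean discrepancy. *J. Mach. Learn. Res.* 24 (2023). arXiv:2109.14913.

[7] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.* 13 (2012).

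[8] J.-L. Krivine, B. Maurey. Espaces de Banach stables. *Israel J. Math.* 39 (1981).

[9] N. Makigusa. Two-sample test based on maximum variance discrepancy. arXiv:2012.00980.

[10] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[11] A. Ramdas, S. J. Reddi, B. Póczos, A. Singh, L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

[12] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44 (1938).

[13] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, A. Gretton. MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24 (2023).

[14] G. Wynne, A. B. Duncan. A kernel two-sample test for functional data. *J. Mach. Learn. Res.* 23 (2022). arXiv:2008.11095.

[15] J. Yan, X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110 (2023). arXiv:2201.00073.
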